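\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Tree Estimator: Optimal Forward-Only Evaluation of
Rotation-Invariant Nonlinear Differential Operators\\
at Strongly Sublinear Query Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized forward-mode estimators make high-dimensional physics-informed
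neural networks (PINNs) affordable by probing derivative tensors along a few
directions. They are designed for additive operators, however, and leave open
what a general nonlinear operator costs. We answer this question for
rotation-invariant operators of any fixed order $k$ that are Lipschitz on the
unit ball of $k$-jets in $\R^d$. A query returns one adaptively chosen linear
functional of the jet, and the budget is at most $d^{1-1/m}$ for a fixed
integer $m$. We prove that one stochastic tree estimator, whose queries do not
depend on the operator, is minimax optimal for all such operators in large
dimension, up to an arbitrarily small fixed additive error and a constant
factor in the budget. The optimal error is described by finitely many graph
contractions of the jet. As a consequence, a uniformly Lipschitz family has
dimension-free query cost exactly when it is asymptotically determined by its
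linear and quadratic contractions. Every other family needs order $\sqrt d$
queries at some fixed accuracy, for infinitely many $d$. At fixed nontrivial
accuracy, the infinity Laplacian costs $\Theta(\sqrt d)$ queries and
$D^ku[\nabla u,\dots,\nabla u]$ costs $\Theta(d^{1-1/k})$. The lower bound
combines a comparison theorem for adaptive measurements with cumulant bounds
for an arbitrary randomly rotated tensor.
\end{abstract}

\section{Introduction}\label{sec:intro}

The derivative tensors in a PDE residual have order $d^k$ entries, where $d$
is the dimension and $k$ is the differential order. PINNs \cite{raissi}
evaluate this residual at every training step, so high-dimensional solvers
replace it by a random estimate. Stochastic dimension gradient descent samples
terms of the operator \cite{sdgd}. Hutchinson trace estimation samples dense
directions \cite{hte}. The stochastic Taylor derivative estimator samples
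forward jets for general linear operators \cite{stde}. Liang and Gao
\cite{sdze} combine such estimates with cross-sampling, common random numbers
and zeroth-order parameter updates, and thereby remove backpropagation from
training.

Their construction requires the randomized part of the operator to be
additive, and it evaluates the remainder exactly. This suits the Poisson,
Allen--Cahn and sine--Gordon equations. In the infinity Laplace, Pucci and
Monge--Amp\`ere equations, however, the nonlinearity acts on the large
derivative tensor itself. Three questions arise. Which nonlinear operators
admit a forward-only estimator with dimension-free query cost? What do the
others cost? Does each operator need its own estimator?

Matrix sketching supplies partial answers for functions of the Hessian.
Nonadaptive linear sketches of Schatten norms are studied in
\cite{lnw,lw,yang}. Braverman et al.\ \cite{bck} estimate $\tr A^p$ from
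$O(d^{1-1/(p-1)})$ adaptive bilinear measurements. Kacham and Woodruff
\cite{kw} prove lower bounds for adaptive low-rank recovery. These results
concern particular matrix problems. The usual hard instances are built from
eigenvalues, and a general tensor of order three or more has no comparable
decomposition. We know of no earlier characterization that covers arbitrary
invariant functionals under adaptive linear queries.

We answer the three questions for rotation-invariant Lipschitz operators of
fixed order. The error is additive and is measured on jets whose unit
directional derivatives are bounded by one. The dimension is large, and the
budget satisfies $T\le d^{1-1/m}$ with $m$ fixed. Only queries are counted,
and the function is a black box. Within this setting the contributions are the
following.
\begin{itemize}
\item \textbf{One estimator for all contractions.} Each connected graph with
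$n\ge2$ vertices defines a normalized contraction of derivative tensors. We
estimate it without bias, with variance $O(d^{n-2}/T^{n-1})$, from $O(T)$
forward queries. This extends the cycle estimator of \cite{bck}.
\item \textbf{Optimality for every operator.} Our main result,
Theorem~\ref{thm:main}, shows that these estimates attain the minimax error of
every operator in the class, up to a fixed small additive error and a constant
factor in $T$. The competing algorithm may use arbitrary adaptive linear
queries and may be designed for the operator.
\item \textbf{A square-root gap.} A uniformly Lipschitz family is
dimension-free exactly when contractions with one or two vertices
asymptotically determine it. Otherwise some fixed accuracy costs
$\Omega(\sqrt d)$ queries for infinitely many $d$.
\item \textbf{The value of a reverse pass.} A constant number of spatial
reverse-mode queries matches any algorithm with $d^{1-1/m}$ forward queries,
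up to a fixed small additive error.
\item \textbf{Explicit costs.} Each of the exponents
$\frac12,\frac23,\frac34,\dots$ is attained by a simple operator. For the
normalized Pucci and Monge--Amp\`ere operators, the exponent in our lower
bound tends to one as the accuracy increases.
\end{itemize}

Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:method}
constructs the estimator. Section~\ref{sec:theory} states the lower bounds and
the main theorem. Section~\ref{sec:bench} treats benchmark operators, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app:related} credits further
related work, and Appendix~\ref{app:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for Euclidean, Frobenius and Hermitian norms. The pairing
$\ip{\cdot}{\cdot}$ is bilinear, also on complex vectors. The injective norm
of a real tensor is
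\[
\|A\|=\sup\{|A[v_1,\dots,v_j]|:\ |v_1|=\dots=|v_j|=1\}.
\]
The $L^q$ norm is $\|\cdot\|_q$, and $\kappa_n$ is the $n$th cumulant.
Constants $c,C>0$ never depend on $d$, $T$ or the operator.

Fix $k\ge1$. The \emph{jet} of $u$ at a collocation point $x$ is
$J=(J_0,\dots,J_k)$ with $J_j=D^ju(x)$. Put $\|J\|=\max_j\|J_j\|$ and
$\B=\{J:\|J\|\le1\}$. A matrix $U\in O(d)$ acts by
$(U\cdot J)_j=U^{\otimes j}J_j$. An operator $F:\B\to\R$ is \emph{invariant}
if $F(U\cdot J)=F(J)$ for all $U\in O(d)$. Lipschitz constants refer to
$\|\cdot\|$.

\subsection{Forward and reverse queries}
A \emph{forward query} returns the exact value of one real linear functional
of $J$. Algorithms may be adaptive and randomized. Let $e_T(F)$ be the infimum
of all $\varepsilon$ for which some algorithm with at most $T$ forward queries
has error at most $\varepsilon$ with probability at least $2/3$, for every
$J\in\B$.

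Our algorithms query only directional derivatives $J_j[v_1,\dots,v_j]$. By
polarization, each is obtained from at most $2^k$ straight-line Taylor jets.
The lower bounds cover much more. If $u$ is a polynomial of degree at most
$k$, then every value, finite difference or Taylor coefficient of $u$, at any
point and along any curve, is one forward query.

A \emph{reverse query} returns the vector
$J_j[v_1,\dots,v_{j-1},\cdot\,]\in\R^d$. It is the spatial gradient of a
directional derivative.

\subsection{Graph contractions}
A \emph{graph} will mean a connected multigraph with loops allowed and all
degrees at most $k$. A loop adds two to the degree. Let $|G|$ be the number of
vertices and let $b(G)=|E(G)|-|G|+1$ be the cycle rank. Place $J_j$ at each
vertex of degree $j$, and define
\begin{equation}\label{eq:t}
t_G(J)=d^{-b(G)}\times(\text{the contraction of these tensors along the edges of }G).
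\end{equation}
The graphs with one or two vertices give
\begin{equation}\label{eq:quadratic}
\frac{\Delta^au}{d^a},\qquad
\frac{\ip{D^j\Delta^au}{D^j\Delta^{a'}u}}{d^{\,a+a'+j-1}}\quad(j\ge1).
\end{equation}
The cycle of length $n$ gives $d^{-1}\tr (D^2u)^n$. The path with three
vertices gives the infinity Laplacian $D^2u[\nabla u,\nabla u]$.

\section{Method}\label{sec:method}

The estimator cuts the cycles of $G$ with random unit vectors and passes
sketched messages along the remaining tree. Algorithm~\ref{alg:tree} gives the
procedure. For fixed $G$ it stores a bounded number of vectors in $\R^d$.

\begin{algorithm}[ht]
\caption{Stochastic tree estimator $\widehat t_G$}\label{alg:tree}
\begin{algorithmic}[1]
\Require A graph $G$, a rooted spanning tree of $G$, and a sketch size $T$
\State For each edge outside the tree, insert one independent uniform unit
vector into both of its slots
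\For{each nonroot vertex, from the leaves upward}
\State Let $w\in\R^d$ denote its tensor with every slot filled except the one
facing its parent
\State Draw independent $g_1,\dots,g_T\sim\mathcal N(0,I_d)$ and query
$\ip{w}{g_1},\dots,\ip{w}{g_T}$
\State Insert $T^{-1}\sum_i\ip{w}{g_i}g_i$ into the corresponding slot of the
parent
\EndFor
\State \Return the value of the fully filled root tensor
\end{algorithmic}
\end{algorithm}

\subsection{Unbiasedness and variance}
Define the resolution
\begin{equation}\label{eq:s}
s_n(T)=T^{-1/2}\,(d/T)^{\max\{n-2,\,0\}/2}.
\end{equation}

\begin{proposition}[moments of the tree estimator]\label{prop:tree}
Let $|G|=n$, $1\le T\le d$ and $J,J'\in\B$. Then $|t_G(J)|\le1$.
Algorithm~\ref{alg:tree} uses $(n-1)T+1$ forward queries and satisfies
\[
\E\,\widehat t_G(J)=t_G(J),\qquad \Var\widehat t_G(J)\le C_G\,s_n(T)^2 .
\]
If the same random state is used at $J$ and $J'$, then
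\[
\E\,|\widehat t_G(J)-\widehat t_G(J')|^2\le n^2\bigl(1+C_Gs_n(T)^2\bigr)\|J-J'\|^2 .
\]
\end{proposition}

Products of independent copies estimate any polynomial in the contractions
without bias, as in the cross-sampled loss of \cite{sdze}. The last bound is
the mean-square Lipschitz property needed by common-random-number differences.

\subsection{Evaluation of a general operator}\label{sec:decode}
Fix an integer $m\ge2$, and define
\begin{equation}\label{eq:omega}
\omega_T(F)=\frac12\sup\left\{|F(J)-F(J')|:\
\begin{array}{l}J,J'\in\B,\text{ and for all }|G|\le m+1,\\
|t_G(J)-t_G(J')|\le s_{|G|}(T)\end{array}\right\}.
\end{equation}
The number of graphs here depends only on $k$ and $m$. Average a sufficiently
large constant number of copies of each $\widehat t_G$. By Chebyshev's
inequality, with probability at least $2/3$ every average is within
$s_{|G|}(T)/2$ of its mean. Consider the jets in $\B$ that are consistent with
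these bounds, and output the midpoint of the range of $F$ on them. The error
is then at most $\omega_T(F)$. Only this last step depends on $F$. We make no
claim about its arithmetic cost for general $F$.

\section{Theoretical analysis}\label{sec:theory}

To prove optimality, we rotate two jets at random, add a little Gaussian
noise, and show that they cannot be distinguished. There are two steps.
Adaptive queries are controlled through cumulants, and the cumulants of a
rotated jet are controlled through its contractions.

\subsection{Comparison of adaptive experiments}
For a random vector $X$ with finite moments in a Euclidean space $\cH$, put
\[
K_X^N(\zeta)=\sum_{n=1}^N\frac{\kappa_n(\ip{\zeta}{X})}{n!}.
\]
This polynomial extends to complex $\zeta$.

\begin{proposition}[adaptive comparison]\label{prop:compare}
For every $\Lambda\ge1$ there is an even integer $A$ with the following
property. Let $T\ge1$ be an integer and $N=AT$. Suppose that, on the complex
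ball $|\zeta|\le4\sqrt N$,
\[
|K_X^N|\le\Lambda N,\qquad |K_{X'}^N|\le\Lambda N,\qquad
|\nabla(K_{X'}^N-K_X^N)|\le\tfrac1{100}.
\]
Let $Z$ be an independent standard Gaussian vector in $\cH$. Then, for every
algorithm with $T$ adaptive linear queries, the output laws on $X+Z$ and
$X'+Z$ are within total variation distance $1/10$.
\end{proposition}

Neither law has to be close to a Gaussian in total variation. This matters
once $T$ exceeds $\sqrt d$, since third cumulants can then be detected.

\subsection{Cumulants of a randomly rotated jet}
For $0\le2a\le j\le k$, let $Y_{j,a}(J)$ be the orthogonal projection of
$d^{-a}\tr^aJ_j$ onto the traceless symmetric tensors of order $j-2a$. The
components with $j=2a$ are scalars, and they are the one-vertex contractions.
The other components form a vector $Y(J)$. From now on, $\cH$ is the space of
these vectors with the Frobenius inner product. For two jets, put
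\[
\Delta_n=\max_{|G|\le n}|t_G(J)-t_G(J')|.
\]

\begin{proposition}[orbit cumulants]\label{prop:cum}
Fix $k$ and $m$. For all large $d$ there is a random $W\in SO(d)$ such that
the following holds for all $J,J'\in\B$ and all unit $Q\in\cH$. With
$f=\ip{Q}{W\cdot Y(J)}$, $f'=\ip{Q}{W\cdot Y(J')}$ and $C=C(k,m)$,
\begin{align}
|\kappa_1(f)|&\le 1/d,\qquad \kappa_2(f)\le C/d, \label{eq:cumA}\\
|\kappa_n(f)-\kappa_n(f')|&\le Cd^{1-n}(\Delta_n+1/d) &&(2\le n\le m+1),\label{eq:cumB}\\
|\kappa_n(f)|&\le n!\,d\,(C\log d/d)^n &&(2\le n\le d/2).\label{eq:cumC}
\end{align}
\end{proposition}

\subsection{Minimax optimality}

\begin{proposition}[indistinguishable jets]\label{prop:pair}
Fix $k\ge1$, $m\ge2$ and $\delta\in(0,1)$. There are $\eta\in(0,1)$ and $d_0$
such that the following holds for $d\ge d_0$ and integers
$1\le T\le d^{1-1/m}$. If $J,J'\in\B$ satisfy
\[
\Delta_2\le\eta,\qquad \Delta_n\le\eta\,s_n(T)\quad(3\le n\le m+1),
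\]
then $|F(J)-F(J')|\le2e_T(F)+2L\delta$ for every invariant $L$-Lipschitz $F$.
\end{proposition}

\begin{theorem}[optimality for every invariant operator]\label{thm:main}
Fix $k\ge1$, $m\ge2$ and $\delta\in(0,1)$. There are positive constants
$C=C(k,m)$, $c=c(k,m,\delta)$ and $d_0=d_0(k,m,\delta)$ such that
\begin{equation}\label{eq:main}
e_{CT}(F)\ \le\ \omega_T(F)\ \le\ e_{cT}(F)+L\delta
\end{equation}
for all $d\ge d_0$, all integers $1\le T\le d^{1-1/m}$, and all invariant
$L$-Lipschitz operators $F:\B\to\R$. The first inequality is achieved by the
estimator of Section~\ref{sec:decode}.
\end{theorem}

The resolution $s_n(T)$ falls below one when $T$ passes $d^{1-1/(n-1)}$. Thus
contractions with three vertices become visible at budget $d^{1/2}$, those
with four at $d^{2/3}$, and so on. These thresholds do not depend on the
differential order.

\subsection{Dimension-free operators and reverse mode}
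Call a family $(F_d)$ \emph{quadratically determined} if for every
$\varepsilon>0$ there are $\eta>0$ and $d_0$ such that
\[
d\ge d_0,\quad J,J'\in\B,\quad\Delta_2\le\eta
\quad\Longrightarrow\quad|F_d(J)-F_d(J')|\le\varepsilon .
\]
In other words, the finitely many quantities \eqref{eq:quadratic} determine
$F_d$ asymptotically and uniformly continuously.

\begin{corollary}[square-root gap]\label{cor:gap}
Let $(F_d)$ be invariant operators of fixed order with a common Lipschitz
constant.
\begin{enumerate}
\item If the family is quadratically determined, then each fixed accuracy is
attained with a number of forward queries independent of $d$.
\item Otherwise there are $\varepsilon,c>0$ such that
$e_{c\sqrt d}(F_d)\ge\varepsilon$ for infinitely many $d$.
\end{enumerate}
\end{corollary}

\begin{corollary}[reverse queries]\label{cor:reverse}
Fix $k\ge1$, $m\ge2$ and $\delta\in(0,1)$. For all large $d$, every invariant
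$L$-Lipschitz $F$ can be evaluated with error at most
$e_{d^{1-1/m}}(F)+L\delta$, with probability at least $2/3$, from $C(k,m)$
forward and reverse queries.
\end{corollary}

\section{Benchmark operators}\label{sec:bench}

The results in this section are analytical.

\subsection{Operators with dimension-free cost}
The list \eqref{eq:quadratic} contains $u$, $\Delta u/d$, $|\nabla u|^2$,
$\Delta^2u/d^2$ and $\ip{\nabla u}{\nabla\Delta u}/d$. On these scales it
contains the ingredients of the Allen--Cahn, linear-quadratic
Hamilton--Jacobi--Bellman, Cahn--Hilliard and thin-film operators.

\subsection{Operators with growing cost}

\begin{corollary}[explicit query costs]\label{cor:examples}
The following hold on $\B$ as $d\to\infty$.
\begin{enumerate}
\item Let $k\ge2$ and $0<\varepsilon<1$ be fixed. Evaluating
$D^ku[\nabla u,\dots,\nabla u]$ with error $\varepsilon$ takes
$\Theta(d^{1-1/k})$ forward queries.
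\item Let $\phi:[-1,1]\to\R$ be Lipschitz and not a polynomial. For every
$m\ge2$ there is $\varepsilon>0$ such that evaluating $d^{-1}\tr\phi(D^2u)$
with error $\varepsilon$ takes $\Omega(d^{1-1/m})$ forward queries.
\end{enumerate}
\end{corollary}

The case $k=2$ of the first part is the infinity Laplacian, so the exponent in
Corollary~\ref{cor:gap} is sharp. The second part covers the Pucci operators,
for which $\phi$ is piecewise linear with a corner at zero. It also covers the
Monge--Amp\`ere operator $d^{-1}\log\det(2I+D^2u)$.

\section{Conclusions}\label{sec:concl}
For invariant Lipschitz operators of fixed order, forward-only evaluation with
at most $d^{1-1/m}$ queries reduces to estimating finitely many graph
contractions. Dimension-free evaluation stops at the quadratic ones. The
results concern black-box residual evaluation at fixed additive accuracy. They
do not restrict methods that exploit the weights of a network, and they do not
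bound the number of training steps. Budgets of order $d$ or more, and
operators without rotation symmetry, are not covered.

\appendix
\section{Extended related work}\label{app:related}

\subsection{Operator and matrix estimation}
Fang and Zeng \cite{fz} minimize the number of directional derivatives needed
to evaluate a mixed partial derivative exactly. Inserting an independent
sketch on each edge of an acyclic contraction goes back to join-size
estimation \cite{dobra}. Moment matching gives lower bounds for spectral
problems when each query returns a whole matrix--vector product
\cite{dem,mmsuw}, and Liu \cite{liu} uses it for adaptive measurements of
quantum states. The exponents $1-1/k$ also occur in the Forrelation lower
bounds \cite{bs,ssw}. Inequality \eqref{eq:poincare} below plays the role that
Fourier growth bounds for decision trees play there. Describing minimax error
by a modulus such as \eqref{eq:omega} follows Donoho and Liu \cite{dl}.

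\subsection{Invariant tensors and cumulants}
Graph contractions are the classical polynomial invariants of tensors.
Kunisky, Moore and Wein \cite{kmw} use their cumulants to study low-degree
tests, and Collins, Gurau and Lionni \cite{cgl} expand tensor orbit integrals.
Our proofs use the cumulant recursion of Nourdin and Peccati \cite{np},
Lata\l a's moment inequality \cite{latala} and Wang's Harnack inequality
\cite{wang}. Three further devices are standard: the diagrammatic action of
the group Laplacian \cite{levy}, the comparison of Haar and Gaussian matrices
by polar decomposition \cite{tropp}, and Gaussian decoupling \cite{kwapien}.

\section{Detailed proofs}\label{app:proofs}

We use the following consequence of polarization. If a homogeneous polynomial
$p$ of degree $n$ is bounded by one on the real unit sphere, then for complex
$\zeta$
\begin{equation}\label{eq:polar}
|p(\zeta)|\le(2e)^n|\zeta|^n,\qquad|\nabla p(\zeta)|\le n(2e)^n|\zeta|^{n-1}.
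\end{equation}

\subsection{Proof of Proposition~\ref{prop:tree}}
Allow a different tensor of injective norm at most one at each vertex. By
induction from the leaves, a tree contraction is bounded by the product of the
norms of the inserted vectors. Let $\tau$ be the tree contraction after step~1
of the algorithm, with no sketches. Then $|\tau|\le1$. There are $b=b(G)$ cut
edges, and a uniform unit vector has $\E vv^\top=I/d$. Hence $\E\tau=t_G$. As
a function of one cut vector, $\tau$ is a quadratic form of norm at most one,
so its variance on the sphere is at most $2/d$. The Efron--Stein inequality
gives
\begin{equation}\label{eq:tau}
\Var\tau\le2b/d .
\end{equation}

The output is the same contraction with an independent symmetric matrix
$S=T^{-1}\sum_ig_ig_i^\top$ on each tree edge. We have $\E S=I$ and
\[
\Var\ip{x}{Sy}\le\frac2T|x|^2|y|^2,\qquad
\E|Sx|^2=\Bigl(1+\frac{d+1}T\Bigr)|x|^2\le\frac{3d}T|x|^2 .
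\]
The estimator is therefore unbiased. Fix the cut vectors and single out a tree
edge. The output is $\ip{x}{Sy}$, where $x$ and $y$ are the contractions of the
two sides. They involve $n-2$ independent sketches in total, so
$\E|x|^2|y|^2\le(3d/T)^{n-2}$. Efron--Stein and \eqref{eq:tau} give
\[
\Var\widehat t_G\le\frac{2b}d+\frac{2(n-1)}T\Bigl(\frac{3d}T\Bigr)^{n-2}
\le C_Gs_n(T)^2 .
\]
For a fixed random state the output is multilinear in the vertex tensors.
Replacing $J$ by $J'$ at one vertex at a time proves the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}
\paragraph{The transcript.}
We may fix the random seed. After orthogonalizing, padding and enlarging $\cH$
if necessary, the algorithm makes exactly $T$ orthonormal queries
$Q_1,\dots,Q_T$. For an answer sequence $y\in\R^T$, let $\iota_y:\R^T\to\cH$
be the isometry whose columns are these queries. The variables
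$z_t=\ip{Q_t}{Z}$ are independent standard normals, independent of $X$. Let
$\gamma$ be the standard Gaussian density on $\R^T$, let $g$ have this
density, and put $\varphi(\xi)=\E e^{i\ip{\xi}{X}}$. The answers have density
\begin{equation}\label{eq:p}
p(y)=\E\,\gamma(y-\iota_y^\top X)
=(2\pi)^{-T/2}\,\E_g\bigl[e^{-i\ip gy}\varphi(\iota_yg)\bigr].
\end{equation}
Define $\varphi'$ and $p'$ from $X'$ in the same way.

\paragraph{A polynomial multiplier.}
Put $\rho=4\sqrt N$, $K=K_X^N$ and $K'=K_{X'}^N$. The moment series of $X$
agrees with $e^K$ through degree $N$. Cauchy's estimate therefore gives, for
real $\xi$ and $j\le N$,
\begin{equation}\label{eq:mom}
\E|\ip{\xi}{X}|^j/j!\le2e^{\Lambda N}(|\xi|/\rho)^j .
\end{equation}
For odd $j$ we used $|x|^j/j!\le x^{j-1}/(j-1)!+x^{j+1}/(j+1)!$ at
$|\xi|=\rho$. The same bound holds for $X'$.

Let $D=K'-K$ and $H=e^D=\sum_jH_j$, with $H_j$ homogeneous of degree $j$. On
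the ball $|\zeta|\le\rho$, both $|H|$ and $|\nabla H|$ are at most $M=e^\rho$.
Hence
\[
|H_j(\zeta)|\le M(|\zeta|/\rho)^j,\qquad
|\nabla H_j(\zeta)|\le M(|\zeta|/\rho)^{j-1}.
\]
The polynomial $P=\sum_{j<N}H_j$ has $P(0)=1$. For every complex $\zeta$,
\begin{equation}\label{eq:growth}
|P(\zeta)|,\ |\nabla P(\zeta)|\le NM\max\{1,|\zeta|/\rho\}^N\le NMe^{|\zeta|^2/32}.
\end{equation}
Put $a=e^{-2\Lambda-2}$ and $r=\rho\sqrt a$. For complex $|\zeta|\le r$ and
real $|\xi|\le r$,
\begin{equation}\label{eq:inside}
|\nabla P-P\nabla D|(\zeta)\le4Me^{-N},\qquad
|P(i\xi)\varphi(\xi)-\varphi'(\xi)|\le4NMe^{-N}.
\end{equation}
The first bound follows from $\nabla H=H\nabla D$ by summing the Taylor tails.
For the second, expand $\varphi$ with remainder of order $N-j$ in each term
$H_j(i\xi)\varphi(\xi)$, and expand $\varphi'$ with remainder of order $N$.
The terms of degree below $N$ cancel, because $He^K=e^{K'}$. By
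\eqref{eq:mom}, each of the $N+1$ remainders is at most
$2Me^{\Lambda N}(r/\rho)^N=2Me^{-N}$.

A standard Gaussian vector $w$ of real dimension at most $2T$ satisfies
\[
\E\bigl[e^{|w|^2/16};\,|w|>r\bigr]\le e^{-3r^2/16}\,\E e^{|w|^2/4}\le2^Te^{-3aN}.
\]
Also $NM=e^{o(N)}$, $T=N/A$ and $N\ge A$. Take $A$ large in terms of
$\Lambda$. Then \eqref{eq:growth} and \eqref{eq:inside} give
\begin{align}
\E_g\,|P(i\iota g)\varphi(\iota g)-\varphi'(\iota g)|&\le e^{-aN},\label{eq:fourier}\\
\E|\nabla P(\zeta)|^2&\le2\cdot10^{-4}\,\E|P(\zeta)|^2+e^{-aN},\label{eq:grad}
\end{align}
for every isometry $\iota:\R^T\to\cH$ and every random complex vector $\zeta$
with $|\zeta|^2\sim\chi^2_{2T}$.

Define
\[
\widetilde p(y)=(2\pi)^{-T/2}\,
\E_g\bigl[e^{-i\ip gy}P(i\iota_yg)\varphi(\iota_yg)\bigr].
\]
By \eqref{eq:p} and \eqref{eq:fourier}, we have
$|\widetilde p-p'|\le(2\pi)^{-T/2}e^{-aN}$ everywhere. Completing the square
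in $g$ shows that
\[
\widetilde p(y)=\E_{X,g}\bigl[\gamma(y-\iota_y^\top X)\,
P\bigl(\iota_y(y-\iota_y^\top X+ig)\bigr)\bigr].
\]
Run the algorithm on $X+Z$ and put $\zeta_t=\sum_{s\le t}(z_s+ig_s)Q_s$. The
last identity gives
\begin{equation}\label{eq:L1}
\int|\widetilde p-p|\le\E|P(\zeta_T)-1| .
\end{equation}

\paragraph{A Poincar\'e inequality for adaptive queries.}
Let $w=z_1+ig_1$. Its powers are orthogonal, and $\E|w|^{2j}=2^jj!$. Every
polynomial $h$ therefore satisfies
\[
\E h(w)=h(0),\qquad \E|h(w)-h(0)|^2\le2\,\E|h'(w)|^2 .
\]
The query $Q_t$ is determined by $X$ and $z_1,\dots,z_{t-1}$. Thus
$P(\zeta_t)$ and $\nabla P(\zeta_t)$ are martingales, and
\begin{equation}\label{eq:poincare}
\begin{aligned}
\E|P(\zeta_T)-1|^2&\le2\sum_{t}\E|\ip{\nabla P(\zeta_t)}{Q_t}|^2\\
&\le2\sum_t\E|\ip{\nabla P(\zeta_T)}{Q_t}|^2\le2\,\E|\nabla P(\zeta_T)|^2 .
\end{aligned}
\end{equation}
The second step is conditional Jensen, and the third is Bessel's inequality.
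Call the left side $v$. Then $\E|P(\zeta_T)|^2=1+v$, and \eqref{eq:grad} gives
$v\le4\cdot10^{-4}(1+v)+2e^{-aN}$. For large $A$, the right side of
\eqref{eq:L1} is consequently at most $1/40$.

\paragraph{Large answers.}
With the unit vector $\xi=\iota_yy/|y|$, Markov's inequality and
\eqref{eq:mom} give
\[
(2\pi)^{T/2}p'(y)\le e^{-|y|^2/8}+\Pr\bigl(|\ip{\xi}{X'}|\ge|y|/2\bigr)
\le2\bigl(e^\Lambda\sqrt N/|y|\bigr)^N .
\]
Let $\mathcal B\subset\R^T$ be the ball of radius $e^{\Lambda+1}\sqrt N$. Then
\[
\nu:=(2\pi)^{-T/2}\operatorname{vol}(\mathcal B)\le(e^{2\Lambda+3}A)^{T/2},
\]
and radial integration bounds the mass of $p'$ outside $\mathcal B$ by
$2e^{-N}\nu\,T/(N-T)$. Altogether,
\[
\int(p'-p)_+\le\frac1{40}+3e^{-aAT}(e^{2\Lambda+3}A)^{T/2}\le\frac1{10}
\]
for large $A$, uniformly in $T\ge1$. \qed

\subsection{Harmonic coordinates}

\begin{lemma}\label{lem:harm}
The map $J\mapsto(Y_{j,a}(J))_{0\le2a\le j\le k}$ is an equivariant linear
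bijection, and $c_k\|J\|\le\max_{j,a}\|Y_{j,a}(J)\|\le C_k\|J\|$.
\end{lemma}

\begin{proof}
Identify $J_j$ with $p(x)=J_j[x,\dots,x]$. The injective norm is comparable to
the supremum of $|p|$ on the sphere, and the trace is a fixed multiple of the
Laplacian. Write uniquely $p=\sum_a|x|^{2a}h_a$, with $h_a$ harmonic of degree
$j-2a$. For $h$ harmonic of degree $\ell$,
\[
\Delta(|x|^{2a}h)=2a(d+2\ell+2a-2)|x|^{2a-2}h .
\]
Hence $d^{-a}\Delta^ap=\sum_{a'\ge a}\lambda_{a,a'}|x|^{2(a'-a)}h_{a'}$ with
$c\le\lambda_{a,a'}\le C$. So $Y_{j,a}$ is $h_a$ times a factor between two
positive constants. This gives bijectivity and the left inequality. The right
inequality follows by downward induction on $a$, since $d^{-1}\tr$ does not
increase injective norms.
\end{proof}

For $J\in\B$, a unit $Q\in\cH$ and a complex $d\times d$ matrix $U$, put
\[
f_Q(U)=\sum_{j>2a}\ip{Q_{j,a}}{U^{\otimes(j-2a)}Y_{j,a}(J)},\qquad
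\Phi_Q(U)=\sup_{H\in\mathbb C^{d\times d},\ |H|\le1}|f_Q(U+H)| .
\]

\subsection{A uniform moment bound}
Lata\l a's theorem \cite{latala} states the following. For a real tensor
$\alpha$ of order $\ell$, independent standard Gaussian vectors $g_i$ and
$q\ge2$,
\begin{equation}\label{eq:latala}
\bigl\|\alpha[g_1,\dots,g_\ell]\bigr\|_q\le
C_\ell\sum_{\mathcal P}q^{|\mathcal P|/2}\|\alpha\|_{\mathcal P}.
\end{equation}
The sum is over partitions of the slots, and $\|\alpha\|_{\mathcal P}$ is the
injective norm after the slots in each block are merged.

\begin{lemma}\label{lem:sup}
If $d\ge3$ and $U$ is Haar distributed on $SO(d)$, then
$\|\Phi_Q(U)\|_d\le C_k$.
\end{lemma}

\begin{proof}
At the cost of a factor two, take $U$ Haar on $O(d)$. It suffices to treat one
component. Thus $Q$ and $Y$ are symmetric and traceless of order $\ell$, with
$|Q|\le1$ and, by Lemma~\ref{lem:harm}, $\|Y\|\le C$. For $0\le r\le\ell$ put
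$i=\ell-r$ and
\[
\Psi(M_1,\dots,M_i)=\sup
\bigl|\ip{Q}{(M_1\otimes\dots\otimes M_i\otimes H_1\otimes\dots\otimes H_r)Y}\bigr|,
\]
where the supremum is over real matrices with $|H_s|\le1$. Expanding
$(U+H)^{\otimes\ell}$ reduces the lemma to the bound
$\|\Psi(U,\dots,U)\|_d\le C$ for each $r$. Note that $\Psi$ is a seminorm of
the tensor $(M_1\otimes\dots\otimes M_i\otimes I^{\otimes r})Y$.

Suppose $i\ge1$. Let $\Omega=US$ be the polar decomposition of a standard
Gaussian matrix, so that $U$ and $S$ are independent. The operator
$\E S^{\otimes i}$ preserves symmetric tensors and commutes with $O(d)$. The
harmonic summands of the symmetric tensors are irreducible and inequivalent.
The operator therefore acts on the traceless ones as a scalar $\beta_i$.
Testing on $x^{\otimes i}$ with $x=(e_1+\sqrt{-1}\,e_2)/\sqrt2$ gives
\[
\beta_i=\E(x^*Sx)^i\ge(\E\tr S/d)^i\ge(d/3)^{i/2}.
\]
The last step is H\"older's inequality with $\E\tr S^2=d^2$ and
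$\E\tr S^4=d^2(2d+1)$. Conditional Jensen now gives
\[
\|\Psi(U,\dots,U)\|_d\le Cd^{-i/2}\|\Psi(\Omega,\dots,\Omega)\|_d .
\]

Let $\Omega_1,\dots,\Omega_\ell$ be independent standard Gaussian matrices,
and realize $\Omega$ as $i^{-1/2}\sum_{s\le i}\Omega_s$. In Wick's formula,
each conditional covariance contracts two slots of $Y$ and so contributes
zero. Hence
\[
\E\bigl[(\Omega_1\otimes\dots\otimes\Omega_i\otimes I^{\otimes r})Y\mid\Omega\bigr]
=i^{-i/2}(\Omega^{\otimes i}\otimes I^{\otimes r})Y .
\]
By Jensen, we may replace $\Psi(\Omega,\dots,\Omega)$ by
$\Psi(\Omega_1,\dots,\Omega_i)$ at constant cost.

Next, every tensor $\alpha$ of order $r$ satisfies
$\|\alpha[g_1,\dots,g_r]\|_d\ge(c\sqrt d)^r\|\alpha\|$. To see this, condition
on the components of the $g_s$ along maximizing unit vectors. Apply this to
the last $r$ slots, conditionally on $\Omega_1,\dots,\Omega_i$. For all
$i\ge0$ we obtain
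\[
\|\Psi(U,\dots,U)\|_d\le
Cd^{-\ell/2}\bigl\|\ip{Q}{(\Omega_1\otimes\dots\otimes\Omega_\ell)Y}\bigr\|_d .
\]
The coefficient tensor of this chaos is the Kronecker product $Q\otimes Y$.
Fixing the indices of $Q$ and applying Cauchy--Schwarz gives
$\|Q\otimes Y\|_{\mathcal P}\le|Q|\,\|Y\|_{\mathcal P}$. A tensor of order $s$
and Frobenius norm one is the sum of its $d^{s-1}$ fibers. These are rank-one
tensors whose norms add up to at most $d^{(s-1)/2}$. Therefore
$\|Y\|_{\mathcal P}\le d^{(\ell-|\mathcal P|)/2}\|Y\|$. Now \eqref{eq:latala}
with $q=d$ bounds the chaos by $Cd^{\ell/2}$.
\end{proof}

\subsection{Cumulants of high order}
We use the recursion of \cite{np} in the following form. Suppose $\cT$ maps a
class of bounded random variables containing $f$ into itself, and
\begin{equation}\label{eq:ibp}
\E[hf^j]=\E h\,\E f^j+j\,\E[(\cT h)f^{j-1}]\qquad(j\ge1)
\end{equation}
for every $h$ in the class. As formal series,
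$\E[he^{sf}]=\E h\,\E e^{sf}+s\,\E[(\cT h)e^{sf}]$. Iterating from $h=f$ and
dividing by $\E e^{sf}$ gives
\begin{equation}\label{eq:rec}
\kappa_n(f)=(n-1)!\;\E\,\cT^{n-1}f .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $g$ be a standard Gaussian vector in $\R^M$. Let $f$ be entire on
$\mathbb C^M$ and real on $\R^M$. Suppose that
$\Phi(x)=\sup\{|f(x+z)|:z\in\mathbb C^M,\,|z|\le R\}$ is bounded on $\R^M$.
For $n\ge2$ and $B=\|\Phi(g)\|_n$,
\[
|\kappa_n(f(g))|\le(n-1)!\,B\,(60B/R^2)^{n-1}.
\]
\end{lemma}

\begin{proof}
Let $P_t$ be the Ornstein--Uhlenbeck semigroup. For bounded smooth $h$ with
bounded derivatives, put
\[
V_h=\int_0^\infty e^{-t}P_t\nabla h\,dt,\qquad\cT h=\ip{\nabla f}{V_h}.
\]
The Gaussian covariance identity gives \eqref{eq:ibp}. Write $\|D^rh\|_p$ for
the Gaussian $L^p$ norm of the injective norm of $D^rh$. With
$\varrho=R/(2e)$, set
\[
[h]_p=\sum_{r\ge1}\frac{\varrho^r}{r!}\|D^rh\|_p .
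\]
Cauchy's estimate on a polydisc with radii $R/r$ gives
$\|D^rf(x)\|\le r!\,(e/R)^r\Phi(x)$. Hence
\[
[f]_n\le B,\qquad
\sum_{r\ge0}\frac{\varrho^r}{r!}\|D^{r+1}f\|_n\le\frac{2B}\varrho .
\]
Since $D^rV_h=\int_0^\infty e^{-(r+1)t}P_tD^{r+1}h\,dt$, we have
$\|D^rV_h\|_p\le\|D^{r+1}h\|_p/(r+1)$. Therefore
\[
\sum_{r\ge0}\frac{\varrho^r}{r!}\|D^rV_h\|_p\le\frac{[h]_p}\varrho .
\]
For $1/p'=1/p+1/n\le1$, the Leibniz rule and H\"older's inequality yield
\[
\|\cT h\|_{p'}+[\cT h]_{p'}\le\frac{2B}{\varrho^2}\,[h]_p .
\]
Apply this $n-1$ times, starting from $h=f$ and $p=n$. Since
$2/\varrho^2\le60/R^2$, the claim follows from \eqref{eq:rec}.
\end{proof}

\subsection{Cumulants of fixed order}

\begin{lemma}\label{lem:diagram}
Fix $n$. Let $d$ be large in terms of $k$ and $n$, and let $U$ be Haar on
$SO(d)$. Then $d^{n-1}\kappa_n(f_Q(U))$ is a polynomial of degree at most $n$
in the numbers $t_G(J)$, $|G|\le n$. Its coefficients do not depend on $J$ and
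are bounded by $C(k,n)$.
\end{lemma}

\begin{proof}
A \emph{diagram of size $n$} has $n$ vertices carrying components of $J$ and
$n$ vertices carrying components of $Q$. All slots are paired into $J$--$J$
edges, $Q$--$Q$ edges and mixed edges. Each mixed edge carries a copy of $U$.
The value of the diagram is its contraction times $d^{-b}$. Here $b$ is the
cycle rank of the $J$--$J$ graph, summed over its components. The number of
diagrams of a given size does not depend on $d$. A \emph{bounded combination}
is a linear combination whose coefficients are $O(1)$ and do not depend on
$J$ or $U$.

The components of $Q$ are symmetric and traceless. On $SO(d)$ we may therefore
replace $Y_{j,a}$ by $d^{-a}\tr^aJ_j$ in $f_Q$. Thus $f_Q$ is a sum of
diagrams of size one.

Give $SO(d)$ the Frobenius metric, and let $\mathcal L$ be its Laplacian. Then
\[
\mathcal LU_{ia}=-\frac{d-1}2U_{ia},\qquad
\ip{\nabla U_{ia}}{\nabla U_{jb}}=\frac12(\delta_{ij}\delta_{ab}-U_{ib}U_{ja}).
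\]
The two terms in the second formula act on a pair of mixed edges. The first is
a \emph{join}, which replaces them by one $J$--$J$ edge and one $Q$--$Q$ edge.
The second is a \emph{swap}, which exchanges their endpoints. A swap preserves
$b$. A join increases $b$ by at most one, and preserves it when it links two
different components of the $J$--$J$ graph.

For a diagram $h$ with $\mu\ge1$ mixed edges, it follows that
\[
d^{-1}\mathcal Lh=-\frac{\mu(d-1)}{2d}\,h-\frac1d\sum(\text{swaps})
+(\text{a bounded combination of joins}).
\]
Each join has $\mu-2$ mixed edges. On the formal span of the diagrams with
exactly $\mu$ mixed edges, the first two terms form the matrix
$-\frac\mu2I+O(1/d)$, which has a bounded inverse. By induction on $\mu$,
every diagram can be written as
\[
h=h_0-d^{-1}\mathcal L\psi .
\]
Here $\psi$ is a bounded combination of diagrams of the same size, and $h_0$
is a bounded combination of such diagrams without mixed edges. In particular,
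$h_0$ is constant and equals $\E h$.

Integration by parts shows that $\cT h=d^{-1}\ip{\nabla\psi}{\nabla f_Q}$
satisfies \eqref{eq:ibp}. Every join in this expression links different
components. So $d\,\cT h$ is a bounded combination of diagrams whose size is
larger by one. By \eqref{eq:rec}, $d^{n-1}\kappa_n(f_Q)$ is a bounded
combination of diagrams of size $n$ without mixed edges.

Such a diagram equals a contraction of components of $Q$ times
$\prod t_G(J)$, where the product is over the components of its $J$--$J$
graph. The first factor vanishes if it contains a loop. Otherwise it is at
most one in absolute value, by Cauchy--Schwarz applied while merging vertices
one at a time.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cum}}
The group $SO(d)$ has diameter at most $\pi\sqrt d$ and Ricci curvature
$\lambda=(d-2)/4$ \cite[Appendix~F]{agz}. Hence the spectral gap of
$\mathcal L$ is at least $\lambda$. Wang's inequality \cite{wang} states that,
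under this curvature bound, every bounded $h\ge0$ satisfies
\[
(e^{t\mathcal L}h(x))^2\le e^{t\mathcal L}(h^2)(y)\,
\exp\Bigl(\frac{\lambda\operatorname{dist}(x,y)^2}{e^{2\lambda t}-1}\Bigr).
\]
Integrating over $y$ shows that the heat kernel at time $2\lambda^{-1}\log d$
has $L^2$ norm at most two for large $d$. By the spectral gap, there is
$t\le C\log d/d$ at which the heat kernel $q_t$ started at the identity
satisfies
\begin{equation}\label{eq:mix}
\|q_t-1\|_{L^2(\mathrm{Haar})}\le d^{-(k+2)(m+1)} .
\end{equation}
Let $W$ have density $q_t$.

On $SO(d)$ we have $|f_Q|\le Cd^{k/2}$. By \eqref{eq:mix}, for $n\le m+1$ the
$n$th cumulants of $f_Q$ under $q_t$ and under Haar measure differ by at most
$d^{-n}$. The Haar mean is zero, since $\cH$ has no nonzero invariant vector.
Lemma~\ref{lem:diagram} and $|t_G|\le1$ now give \eqref{eq:cumA} and
\eqref{eq:cumB}.

For \eqref{eq:cumC}, let $g_1,\dots,g_M$ be independent standard Gaussian
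elements of the space of skew-symmetric matrices, and put
\[
W_M(g)=\prod_{i=1}^M\exp\bigl(\sqrt{2t/M}\,g_i\bigr).
\]
In every finite-dimensional representation, the mean of one factor is
$I+(t/M)\mathcal L+O(M^{-2})$. Hence $W_M$ converges in law to $W$ as
$M\to\infty$. For a complex perturbation $z$, the Dyson expansion and
orthogonality of the unperturbed factors give
\[
|W_M(g+z)-W_M(g)|\le\exp\Bigl(\sqrt{2t/M}\sum_i|z_i|\Bigr)-1
\le e^{\sqrt{2t}\,|z|}-1 .
\]
Thus Lemma~\ref{lem:gauss} applies to $f_Q\circ W_M$ with
$R=(\log2)/\sqrt{2t}$ and $\Phi\le\Phi_Q\circ W_M$. The functions $f_Q$ and
$\Phi_Q$ are continuous, so we may let $M\to\infty$. For $2n\le d$,
Cauchy--Schwarz and Lemma~\ref{lem:sup} give
\[
\|\Phi_Q(W)\|_n\le2\|\Phi_Q\|_{L^{2n}(\mathrm{Haar})}\le C .
\]
Since $R^{-2}\le C\log d/d$, this proves \eqref{eq:cumC}. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}
The constants are chosen in the order $\sigma,\Lambda,A,\eta,d_0$.

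\paragraph{The two inputs.}
Put $\bar J=(1-\delta/2)J$ and $\bar J'=(1-\delta/2)J'$. This scaling does not
increase any $\Delta_n$. Let
\[
X_0=\frac{\sqrt d}\sigma\,W\cdot Y(\bar J),\qquad
X_0'=\frac{\sqrt d}\sigma\,W\cdot Y(\bar J'),
\]
with covariances $\Sigma$ and $\Sigma'$. By \eqref{eq:cumB},
$\|\Sigma-\Sigma'\|\le C\sigma^{-2}(\eta+1/d)\le1$. Take independent Gaussian
vectors $V\sim\mathcal N(0,I)$ and $V'\sim\mathcal N(0,I+\Sigma-\Sigma')$.
Then $X=X_0+V$ and $X'=X_0'+V'$ have equal covariances.

By Lemma~\ref{lem:harm}, we may define a random jet $\widetilde J$ by
$Y(\widetilde J)=\sigma d^{-1/2}(X+Z)$, with scalar components equal to those
of $\bar J$ plus independent $\mathcal N(0,\sigma^2)$ noise. Define
$\widetilde J'$ in the same way from $X'$ and $\bar J'$.

A centered Gaussian tensor of order at most $k$ with covariance at most $3I$
has expected injective norm at most $C_k\sqrt d$, by a union bound over a net
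of size $e^{C_kd}$. Hence $\E\|\widetilde J-W\cdot\bar J\|\le C_k\sigma$.
Choose $\sigma$ to be a small multiple of $\delta$. With probability at least
$0.99$, this norm is then at most $\delta/2$, so that
\begin{equation}\label{eq:valid}
\widetilde J\in\B,\qquad|F(\widetilde J)-F(J)|\le L\delta .
\end{equation}
The same holds for $\widetilde J'$ and $J'$.

\paragraph{The cumulant conditions.}
Let $N=AT$ and $\rho=4\sqrt N$. For large $d$ we have $N\le d/2$ and
\[
\vartheta:=\frac{C\rho\log d}{\sigma\sqrt d}=O(d^{-1/(2m)}\log d).
\]
Consider the ball $|\zeta|\le\rho$. By \eqref{eq:cumC} and \eqref{eq:polar},
for $n\ge3$ the degree-$n$ parts of $K_X^N$ and $K_{X'}^N$ are at most
$d\vartheta^n$, and their gradients are at most $nd\vartheta^n/\rho$. These
parts sum to $O(d\vartheta^3)=o(N)$. By \eqref{eq:cumA}, the parts of degree
one and two are at most $C\sigma^{-2}N$. So the size conditions of
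Proposition~\ref{prop:compare} hold for large $d$, with a constant $\Lambda$
that does not depend on $A$. Fix the corresponding $A$.

We bound $\nabla(K_{X'}^N-K_X^N)$ degree by degree. Degree one contributes
$O(d^{-1/2})$, and degree two contributes zero. For $3\le n\le m+1$,
\eqref{eq:cumB} gives a contribution of at most
\[
Cd^{1-n/2}T^{(n-1)/2}(\Delta_n+1/d)=C\,\frac{\Delta_n+1/d}{s_n(T)}\le C\eta+o(1).
\]
The remaining degrees contribute
\[
O(d\vartheta^{m+2}/\rho)=O\bigl(\sqrt d\,\log d\;\vartheta^{m+1}\bigr)=o(1).
\]
The total is at most $1/100$ for small $\eta$ and large $d$.

\paragraph{Testing.}
The laws of the scalar components of $\widetilde J$ and $\widetilde J'$ are
within total variation distance $C\eta/\sigma\le0.01$. These components are
independent of the others. Given them, a forward query is a linear query to
$X+Z$ or $X'+Z$. By Proposition~\ref{prop:compare}, the output laws of any
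$T$-query algorithm are within distance $0.11$.

Suppose the algorithm has error at most $\varepsilon$ with probability $2/3$
on $\B$, and that $|F(J)-F(J')|>2(\varepsilon+L\delta)$. Consider the event
that its output is within $\varepsilon+L\delta$ of $F(J)$. By
\eqref{eq:valid}, this event has probability at least $0.66$ on
$\widetilde J$ and at most $0.34$ on $\widetilde J'$. This is a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The first inequality was proved in Section~\ref{sec:decode}. For the second,
take $\eta$ from Proposition~\ref{prop:pair}, and put $c=\eta^2$ and
$T'=\lfloor cT\rfloor$. If $T'=0$, the error is at least half the oscillation
of $F$, and the claim holds. Otherwise $s_n(T)\le\eta\,s_n(T')$ for all $n$.
Moreover, $s_n(T')$ is nondecreasing in $n$ and $s_2(T')\le1$. Every pair in
\eqref{eq:omega} thus satisfies the hypotheses of Proposition~\ref{prop:pair}
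with budget $T'$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For $|G|\le2$, Algorithm~\ref{alg:tree} with $T=1$ has bounded variance. So
$O(\eta^{-2})$ queries estimate all these contractions to within $\eta/2$. If
the family is quadratically determined, output $F_d$ at any consistent jet. In
the finitely many dimensions $d<d_0$, query the whole jet.

Otherwise there are $\varepsilon>0$ and pairs of jets, in dimensions tending
to infinity, with $\Delta_2\to0$ and $|F_d(J)-F_d(J')|>4\varepsilon$. Choose
$\delta$ with $L\delta\le\varepsilon$, where $L$ is the common Lipschitz
constant. Apply Proposition~\ref{prop:pair} with $m=2$ and
$T=\lfloor\eta\sqrt d/2\rfloor$. The condition on $\Delta_3$ holds because
$\eta\,s_3(T)\ge2$. Hence $e_T(F_d)\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
Use Theorem~\ref{thm:main} with $m+1$ in place of $m$ and
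$T=\lfloor d^{1-1/(m+1)}\rfloor$. For large $d$ we have $cT\ge d^{1-1/m}$. A
reverse query returns a tree message exactly. The unsketched value $\tau$
therefore costs $|G|$ queries, and by \eqref{eq:tau} its variance is
$O(1/d)=O(s_{|G|}(T)^2)$. The procedure of Section~\ref{sec:decode} then has
error at most $\omega_T(F)\le e_{d^{1-1/m}}(F)+L\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The first operator is $t_G$ for the star with $k+1$ vertices. It is
$(k+1)$-Lipschitz, and Proposition~\ref{prop:tree} gives the upper bound. For
the lower bound, fix a unit vector $v$. Let $J^\pm$ have $J_1=v$,
$J_k=\pm v^{\otimes k}$ and all other components zero. The operator takes the
values $\pm1$ on these jets. A tree containing a vertex of degree $k$ has at
least $k+1$ vertices, and graphs containing a cycle have
$|t_G(J^\pm)|\le1/d$. Hence $\Delta_k\le2/d$. Take $m=k$ and
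$T=\lfloor d^{1-1/k}/4\rfloor$. Then $s_{k+1}(T)\ge2$, so $\omega_T=1$ for
large $d$. Apply Theorem~\ref{thm:main} with $(k+1)\delta<1-\varepsilon$.

The second operator is Lipschitz by Weyl's inequality. Since $\phi$ is not a
polynomial, it has a nonzero divided difference on some $m+3$ points.
Normalize the positive and negative parts of the corresponding weights. This
gives two finitely supported probability laws with equal moments through order
$m+1$ and different means of $\phi$. Round their masses to multiples of $1/d$,
and use them as the spectra of two Hessians, with all other components zero.
Only cycles have nonzero contractions, so $\Delta_{m+1}=O(1/d)$. Thus
$\omega_T$ is bounded away from zero for $T=\lfloor d^{1-1/m}\rfloor$, and
Theorem~\ref{thm:main} applies with a sufficiently small $\delta$.
\end{proof}

\end{document}
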